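# A short proof of the relationships between tail entropies and local intrinsic dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local intrinsic dimensionality (LID) measures how quickly probability accumulates around a query point. Bailey, Houle and Ma showed that it determines the small-radius limits of five normalized quantities: cumulative entropy, entropy power, their two Tsallis analogues, and the cumulative Bregman KL divergence. We derive all five limits from one application of l'Hôpital's rule and one change in the order of integration. The distribution is never approximated by a power law, and no limit is taken under an integral sign. The same argument extends the entropy power formulas to LID values of at most 1.

*Keywords:* tail entropy, cumulative entropy, entropy power, local intrinsic dimensionality, Bregman divergence, l'Hôpital's rule

## 1. Introduction

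The distances from a query point to the data have a distribution function $F$, whose behavior near zero can be summarized in two ways. One is the LID, the limit of $tF'(t)/F(t)$ as $t\to0^+$. The other is the entropy of the distribution conditioned on a short interval $[0,w]$. The main result of Bailey, Houle and Ma [1] is that, after normalization by $w$, the first determines the limit of the second. It covers:

- **Cumulative tail entropy** and its Tsallis variant [1, Theorems 3 and 4].
- **Tail entropy power** and its Tsallis variant [1, Theorems 5 and 6].
- **Cumulative tail Bregman KL divergence** [1, Theorem 7 and Corollary 4].

In this paper we prove all of these statements from two observations:

- **Integrals without a logarithm.** A normalized tail integral is a quotient $\int_0^w hK\,\mathrm dt\,/\,(wK(w))$. When its numerator and denominator are differentiated, $K$ cancels, and only $h$ and the intrinsic dimensionality of $K$ remain.
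- **Integrals with a logarithm.** Inserting a logarithm into the integrand amounts, exactly, to forming such a quotient twice.

Together they give a single lemma with a two-paragraph proof. Each limit then follows by substitution.

## 2. Related Work

The four entropy limits first appeared in [2], and the Bregman divergence was added in [1]. A general toolkit for simplifying other tail integrals is developed in [3]. The proof in [1] starts from the LID Representation Theorem [4], which writes $F(t)/F(w)$ as a power law times an error factor. It bounds that factor by $(w/t)^{\pm\epsilon}$ and removes it by two squeezing arguments, the second of which splits the integrand by sign. It then integrates by parts, and repeats the squeezing for the Tsallis variants. For the entropy powers, a further argument replaces $tF'(t)/F(t)$ by its limit. None of these steps is needed here.

The theory of regular variation [5] offers another route: substitute $t=ws$, prove pointwise convergence to a power of $s$, construct integrable majorants from Potter's bounds, apply dominated convergence, and evaluate the limiting integrals. Bercher and Vignat [6] use this kind of rescaling for $q$-norms of upper tails. Our proof requires neither the pointwise limits nor Potter's bounds, and leaves no limiting integrals to evaluate.

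The individual ingredients are known. The first half of our lemma is a smooth case of Karamata's integration theorem [5, Section 1.5], and proving that case by differentiation is classical. The interchange of integrals in the second half is the device by which Di Crescenzo and Longobardi express cumulative entropy as an expected mean inactivity time [7]; see also [8] on cumulative inaccuracy. Expressing the density through the intrinsic dimensionality is taken from [1]. Our contribution is to combine these so that the second half of the lemma is an instance of the first, and so that densities and distribution functions are handled together. No result from these papers is assumed.

## 3. Local Intrinsic Dimensionality

We use the derivative form of LID from [4], and apply it also to functions that are not distribution functions.

**Definition 1.** *A function $K$ is* admissible *if it is positive and continuously differentiable on some interval $(0,r)$, and*

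$$\mathrm{ID}_K(t)\triangleq\frac{tK'(t)}{K(t)}$$

*has a finite limit $\mathrm{ID}^*_K$ as $t\to0^+$. For $0<t\le w<r$, write $K_w(t)\triangleq K(t)/K(w)$.*

Since $(\ln K)'(t)=\mathrm{ID}_K(t)/t$, we have

$$-\ln K_w(t)=\int_t^w\frac{\mathrm{ID}_K(s)}{s}\,\mathrm ds. \tag{1}$$

For the same reason, $K^q$ and $K(t)/t$ are admissible, with LID values $q\,\mathrm{ID}^*_K$ and $\mathrm{ID}^*_K-1$.

The functions $F$ and $G$ in the theorems of [1] are admissible with positive LID, and this is all that we assume of them. Such a function has a positive derivative near zero, and by (1) it tends to $0$ at zero. Thus $F_w$ is a distribution function on $[0,w]$, with density $F'_w$, for all small $w$.

## 4. Tail Entropy and LID

Throughout this section, limits are taken as $w\to0^+$, and $q$ is a constant with $q>0$ and $q\ne1$.

### 4.1. Definitions of Tail Entropy Variants

The following are the normalized quantities of [1].

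**Definition 2 (Cumulative Tail Entropies).**

$$\mathrm{ncH}(F,w)\triangleq-\frac1w\int_0^wF_w\ln F_w\,\mathrm dt,\qquad \mathrm{ncH}_q(F,w)\triangleq\frac1w\int_0^w\frac{F_w-F_w^{\,q}}{q-1}\,\mathrm dt.$$

**Definition 3 (Tail Entropy Powers).**

$$\mathrm{nHP}(F,w)\triangleq\frac1w\exp\left(-\int_0^wF'_w\ln F'_w\,\mathrm dt\right),\qquad \mathrm{nHP}_q(F,w)\triangleq\frac1w\left(\int_0^w(F'_w)^q\,\mathrm dt\right)^{\frac1{1-q}}.$$

In [1], the last integral is written as $1+(1-q)\mathrm H_q(F,w)$, where $\mathrm H_q$ is the Tsallis entropy of the tail.

**Definition 4 (Cumulative Tail Bregman KL Divergence).**

$$d_{\mathrm{nKL}}(F,G,w)\triangleq\frac1w\int_0^w\left(F_w\ln\frac{F_w}{G_w}-F_w+G_w\right)\mathrm dt.$$

Table 1 lists the limits to be proved.

*Table 1: The five limits, where $a=\mathrm{ID}^*_F>0$ and $b=\mathrm{ID}^*_G>0$.*

| Quantity | Limit | Further condition in [1] | Further condition here |
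|---|---|---|---|
| $\mathrm{ncH}$ | $\dfrac{a}{(a+1)^2}$ | none | none |
| $\mathrm{ncH}_q$ | $\dfrac{a}{(a+1)(qa+1)}$ | none | none |
| $\mathrm{nHP}$ | $\dfrac1a\exp\left(1-\dfrac1a\right)$ | $a>1$ | none |
| $\mathrm{nHP}_q$ | $\left(\dfrac{a^q}{qa-q+1}\right)^{\frac1{1-q}}$ | $a>1$ | $qa-q+1>0$ |
| $d_{\mathrm{nKL}}$ | $\dfrac{(a-b)^2}{(a+1)^2(b+1)}$ | none | none |

### 4.2. Technical Preliminaries

All of the analysis is contained in the following lemma.

**Lemma 1.** *Let $K$ and $G$ be admissible, with $\mathrm{ID}^*_K>-1$. Let $h$ be continuous on some interval $(0,r)$, with a finite limit $h^*$ at zero. Then the integrals below converge absolutely for small $w$, and*

$$\frac1w\int_0^wh\,K_w\,\mathrm dt\;\longrightarrow\;\frac{h^*}{\mathrm{ID}^*_K+1}, \tag{2}$$

$$-\frac1w\int_0^wh\,K_w\ln G_w\,\mathrm dt\;\longrightarrow\;\frac{h^*\,\mathrm{ID}^*_G}{(\mathrm{ID}^*_K+1)^2}. \tag{3}$$

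**Proof:** Shrink $r$ so that, on $(0,r)$, both $h$ and $\mathrm{ID}_G$ are bounded and $\mathrm{ID}_K+1\ge c$ for a constant $c>0$. The function $V(t)\triangleq tK(t)$ satisfies

$$V'=(\mathrm{ID}_K+1)\,K\ge cK>0.$$

Hence $(\ln V)'\ge c/t$, which forces $V(0^+)=0$. It follows that $\int_0^sK\,\mathrm dt\le V(s)/c<\infty$. The left side of (2) is therefore a quotient of the form $0/0$,

$$M(w)\triangleq\frac{\int_0^whK\,\mathrm dt}{V(w)}.$$

The quotient of the derivatives is $h(w)/(\mathrm{ID}_K(w)+1)$, so l'Hôpital's rule gives (2).

For (3), apply (1) to $G$ and change the order of integration:

$$-\int_0^whK\ln G_w\,\mathrm dt=\int_0^w\frac{\mathrm{ID}_G(s)}{s}\int_0^sh(t)K(t)\,\mathrm dt\,\mathrm ds=\int_0^w\mathrm{ID}_G(s)\,M(s)\,K(s)\,\mathrm ds.$$

The double integral converges absolutely, because $h$ and $\mathrm{ID}_G$ are bounded and $\frac1s\int_0^sK\,\mathrm dt\le K(s)/c$ is integrable. Now divide by $wK(w)$, and apply (2) with $h$ replaced by the continuous function $\mathrm{ID}_G\cdot M$, whose limit is $\mathrm{ID}^*_G\,h^*/(\mathrm{ID}^*_K+1)$. □

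### 4.3. Cumulative Tail Entropy and LID

For the cumulative entropies, we apply the lemma to $F$ and $F^q$.

**Theorem 1.** *Let $F$ be admissible, with $a=\mathrm{ID}^*_F>0$. Then*

$$\mathrm{ncH}(F,w)\to\frac a{(a+1)^2},\qquad \mathrm{ncH}_q(F,w)\to\frac a{(a+1)(qa+1)}.$$

**Proof:** Take $h=1$. The first limit is (3) with $K=G=F$. For the second, (2) with $K=F$ and with $K=F^q$ gives

$$\mathrm{ncH}_q(F,w)\to\frac1{q-1}\left(\frac1{a+1}-\frac1{qa+1}\right)=\frac a{(a+1)(qa+1)}.\qquad\square$$

### 4.4. Tail Entropy Power and LID

For the entropy powers, we apply the lemma to $F(t)/t$ and its $q$-th power. The varying factor $\mathrm{ID}_F(t)$ is absorbed into $h$.

**Theorem 2.** *Let $F$ be admissible, with $a=\mathrm{ID}^*_F>0$. Then*

$$\mathrm{nHP}(F,w)\to\frac1a\exp\left(1-\frac1a\right).$$

*If $qa-q+1>0$, then also*

$$\mathrm{nHP}_q(F,w)\to\left(\frac{a^q}{qa-q+1}\right)^{\frac1{1-q}}.$$

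**Proof:** Let $P(t)\triangleq F(t)/t$. Then $\mathrm{ID}^*_P=a-1>-1$ and $wF'_w=\mathrm{ID}_F\cdot P_w$. Since $\int_0^wF'_w\,\mathrm dt=1$,

$$\begin{aligned}
\ln\mathrm{nHP}(F,w)&=-\int_0^wF'_w\ln(wF'_w)\,\mathrm dt\\
&=-\frac1w\int_0^w(\mathrm{ID}_F\ln\mathrm{ID}_F)\,P_w\,\mathrm dt-\frac1w\int_0^w\mathrm{ID}_F\,P_w\ln P_w\,\mathrm dt\\
&\to-\frac{a\ln a}{a}+\frac{a(a-1)}{a^2}\;=\;1-\frac1a-\ln a,
\end{aligned}$$

by (2) and (3) with $K=G=P$. Similarly, (2) with $h=(\mathrm{ID}_F)^q$ and $K=P^q$, whose LID is $q(a-1)>-1$, gives

$$\mathrm{nHP}_q(F,w)^{1-q}=\frac1w\int_0^w(\mathrm{ID}_F)^q\,P_w^{\,q}\,\mathrm dt\to\frac{a^q}{qa-q+1}.\qquad\square$$

The condition $qa-q+1>0$ holds whenever $a\ge1$ or $q<1$, so it includes every case treated in [1]. It cannot be dropped: when it fails, $\int_0^w(F'_w)^q\,\mathrm dt$ is infinite already for $F(t)=t^a$.

### 4.5. Tail Bregman KL Divergence and LID

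The divergence uses (3) with two different functions.

**Theorem 3.** *Let $F$ and $G$ be admissible, with $a=\mathrm{ID}^*_F>0$ and $b=\mathrm{ID}^*_G>0$. Then*

$$d_{\mathrm{nKL}}(F,G,w)\to\frac{(a-b)^2}{(a+1)^2(b+1)}.$$

**Proof:** The integrand is $-F_w\ln G_w+F_w\ln F_w-F_w+G_w$. With $h=1$, apply (3) to the first two terms and (2) to the last two:

$$d_{\mathrm{nKL}}(F,G,w)\to\frac b{(a+1)^2}-\frac a{(a+1)^2}-\frac1{a+1}+\frac1{b+1}. \tag{4}$$

The right side equals $\frac{b-a}{a+1}\left(\frac1{a+1}-\frac1{b+1}\right)$, which is the stated value. □

Theorem 7 of [1] gives this limit in the intermediate form

$$-\lim_{w\to0^+}\frac1w\int_0^wF_w(t)\,b\ln\frac tw\,\mathrm dt-\frac{2a+1}{(a+1)^2}+\frac1{b+1}.$$

This also follows from (4). Its first term is $b/(a+1)^2$, by (3) with $h=b$, $K=F$ and the identity function in place of $G$. Its second term is the sum of the two middle terms of (4).

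**Remark.** We have not reproduced the auxiliary Lemma 1 of [1], which allows an arbitrary normalizing factor $\phi(w)$ and does not hold in that generality. In its notation, take $F(t)=t$, $G(t)=te^t$, $u=v=0$, $\psi=e^{1/2}$ and $\phi(w)=w^{-2}$. Its left side is then $-1/6$, while its right side is $0$. As the proofs above show, the theorems of [1] are unaffected.

## 5. Conclusion

The five asymptotic relationships of [1] all come from the product rule $(tK)'=(\mathrm{ID}_K+1)K$. Each normalized tail integration divides a limit by $\mathrm{ID}^*_K+1$. A logarithm counts as a second integration, which explains the squared denominators in the cumulative Shannon and KL formulas. Since the argument needs only $\mathrm{ID}^*_K>-1$, it applies to $F(t)/t$ as readily as to $F$, and so gives the Shannon entropy power formula for every positive LID.
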